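\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title[Maximal inequalities with many parameters]{Maximal inequalities and BMO processes\\ with many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X_t)$, $t\in\{0,\dots,n\}^k$, be an integrable process in a separable metric space, adapted to a commuting filtration, and let $X^\sharp$ be the $k$-parameter version of L\^e's sharp maximal function. We prove that for every $m\in[1,\infty)$
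\[
 \big\|\max_t d(X_0,X_t)\big\|_m\le C\Big(m+\min\Big\{\frac{k}{\sqrt m},\sqrt{kn}\Big\}\Big)\|X^\sharp\|_m
\]
with a universal constant $C$. In contrast, for $m>1$ the best constant in the opposite inequality is exponential in $k$. Our constant has the optimal order when $k^{2/3}\le m\le n$ and, for fixed $n$, when $m\le\sqrt k$; the optimal order in general is left open. If $X^\sharp\le1$, the maximum has a John--Nirenberg tail with a universal rate after a shift of size $O(k^{2/3})$. We also prove a self-normalized exponential estimate, with a rate depending only on $k$, and show that commutation cannot be dropped.
\end{abstract}
\maketitle

\section{Introduction and main results}\label{sec:intro}
Maximal inequalities are usually proved by stopping a process when it first crosses a level. If time has $k$ parameters, there is no first crossing. The standard remedy is to use Doob's inequality once for each parameter, which gives Cairoli's inequality \cite{Cairoli} and its $L^m$ constant $(m/(m-1))^k$. For one parameter, L\^e \cite{Le} showed that the maximum of an arbitrary adapted integrable process is comparable in $L^m$, $m>1$, to its sharp maximal function, the constant in the upper estimate being $O(m)$ for large $m$. We ask what each further parameter costs in this comparison. Its two halves turn out to behave very differently. The lower estimate inherits the exponential loss of Cairoli's inequality, while in the upper estimate the cost is additive and at most linear in $k$.

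Fix integers $k,n\ge1$. We give $\T=\{0,\dots,n\}^k$ the coordinatewise order, put $\tau=(n,\dots,n)$ and denote the unit vectors by $e_1,\dots,e_k$. Let $(\cF_t)_{t\in\T}$ be an increasing family of $\sigma$-fields on a probability space. We write $\E_t$ and $\PP_t$ for conditioning on $\cF_t$, and $\|\cdot\|_m=(\E|\cdot|^m)^{1/m}$. The filtration is \emph{commuting} if
\begin{equation}\label{commute}
 \E_s\E_t=\E_{s\wedge t}\quad\text{for all }s,t\in\T.
\end{equation}
This is condition (F4) of Cairoli and Walsh \cite{CW}. It holds for the product of $k$ independent one-parameter filtrations.

Let $X=(X_t)_{t\in\T}$ be an adapted process in a separable metric space $(\mathcal E,d)$. We call it integrable if each $d(X_0,X_t)$ is. Let $\cN_t=\{t,t-e_1,\dots,t-e_k\}\cap\T$ and define
\begin{equation}\label{def.sharp}
 \phi_t=\max_{s\in\cN_t}\E_td(X_s,X_\tau),\qquad
 X^\sharp_t=\max_{s\le t}\phi_s,\qquad X^\sharp=X^\sharp_\tau .
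\end{equation}
A step back in a single coordinate thus plays the part of the left limit in \cite{Le}. We say that $X$ is BMO if $X^\sharp$ is bounded. Finally, put $X^*=\max_{t\in\T}d(X_0,X_t)$. The letter $C$ denotes universal constants, which we have not tried to make small.

\begin{theorem}\label{thm.main}
Let $X$ be integrable and adapted to a commuting filtration. For every $m\in[1,\infty)$,
\begin{equation}\label{est.main}
 \|X^*\|_m\le C\Big(m+\min\Big\{\frac k{\sqrt m},\sqrt{kn}\Big\}\Big)\|X^\sharp\|_m,
\end{equation}
and for every $m\in(0,1)$,
\begin{equation}\label{est.small}
 \|X^*\|_m\le C^{1/m}\min\{k,\sqrt{kn}\}\,\|X^\sharp\|_m.
\end{equation}
If $X^\sharp\le1$ a.s., then for every $x\ge0$,
\begin{equation}\label{est.JN}
 \PP\Big(X^*>C\big(x+\min\{k^{2/3},\sqrt{kn}\}\big)\Big)\le e^{-x}.
\end{equation}
\end{theorem}

For comparison, one has $X^*\le X^\sharp+\max_t\E_td(X_0,X_\tau)$. Cairoli's inequality, followed by the one-parameter estimate along a path from $0$ to $\tau$, therefore gives \eqref{est.main} with the constant $Cm(m/(m-1))^k$ when $m>1$. At $m=2$ this has order $2^k$, whereas \eqref{est.main} gives $k$, and $\sqrt k$ if $n$ is fixed. For BMO processes the same argument, optimized in $m$, gives a shift of order $k$ in \eqref{est.JN}. It gives nothing for $m\le1$.

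The self-normalized estimate of \cite{Le} extends as well. The normalizer at time $t$ involves only the past of $t$, and the tail is exponential for every $k$.

\begin{theorem}\label{thm.self}
Let $X$ be integrable and adapted to a commuting filtration, and let $\beta=(3k)^k$. For every integer $l\ge1$,
\begin{equation}\label{est.self}
 \PP\big(d(X_0,X_t)>4l\beta X^\sharp_t\text{ for some }t\in\T\big)\le2^{1-l}.
\end{equation}
\end{theorem}

We make no claim of optimality for $\beta$. Concerning Theorem \ref{thm.main}, let $\kappa(m,k,n)$ be the least constant such that $\|X^*\|_m\le\kappa(m,k,n)\|X^\sharp\|_m$ for all processes as in that theorem.

\begin{proposition}\label{prop.examples}
\begin{enumerate}
\item[(i)] For $m\ge1$ one has $\kappa(m,k,n)\ge\max\{\sqrt k/2,\ \min\{m,n\}/8\}$. Moreover, for all $k,n$ there is a process as in Theorem \ref{thm.main} with $X^\sharp\le1$ and $X^*\ge\sqrt k/2$ a.s.
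\item[(ii)] For $m>1$, the best constant $c$ in $\|X^\sharp\|_m\le c\|X^*\|_m$, over the same class of processes, satisfies
\[
 (1+2^{-m})^{k/m}\le c\le1+\Big(\frac m{m-1}\Big)^k.
\]
\item[(iii)] Let $k=2$ and $m\in(0,\infty)$. Without \eqref{commute}, the ratio $\|X^*\|_m/\|X^\sharp\|_m$ has no bound independent of $n$, even for real martingales.
\end{enumerate}
\end{proposition}

Hence $\kappa(m,k,n)$ has order $m$ when $k^{2/3}\le m\le n$. For fixed $n$ it has order $\sqrt k$ when $1\le m\le\sqrt k$, and the optimal shift in \eqref{est.JN} has order $\sqrt k$ too. Uniformly in $n$, we only place this shift between the orders $k^{1/2}$ and $k^{2/3}$. We do not know whether $\kappa(m,k,n)\le C(m+\sqrt k)$ for all $n$.

To prove Theorem \ref{thm.main} we remove the parameters from the maximum one at a time, freezing each at the value $n$. At any time $t$, the changes caused by revealing the rest of one coordinate are conditionally orthogonal. So at the time of the maximum some coordinate carries little variance, and this is the coordinate we remove. Two difficulties arise. The sharp function controls only first moments, which we handle by using a robust centre in place of the conditional mean. Also, the time of the maximum is not a stopping time, which we handle by estimating its dual optional projection.

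Section \ref{sec:proofs} contains the proofs of both theorems. In Section \ref{sec:mart} we apply Theorem \ref{thm.main} to functions of independent variables and to dyadic rectangles. Proposition \ref{prop.examples} is proved in Section \ref{sec:examples}.

\medskip
\textit{Relation to previous works.}
The sharp maximal inequality for functions is due to Fefferman and Stein \cite{FS}; early probabilistic versions are those of Garsia \cite{Garsia} and Stroock \cite{Stroock}. The closest work is \cite{Le}. Theorem 1.2 of its revised version contains the case $k=1$ of both our theorems, up to constants. For the ratio of the Hardy--Littlewood and sharp maximal functions, see Canto and P\'erez \cite{CP}.

For dyadic martingales, boundedness of $X^\sharp$ is the dyadic form of the ``little'' BMO condition of Cotlar and Sadosky \cite{CS}. A function of bounded mean oscillation over rectangles is known to satisfy the John--Nirenberg inequality with dimension-free constants \cite{Kor}. In our setting that statement concerns the terminal value $X_\tau$. The maximum cannot satisfy a dimension-free bound, by Proposition \ref{prop.examples}(i). Recent work on multiparameter martingales such as \cite{Rey,LPW} deals with square functions, and there the order of exponential integrability itself depends on the number of parameters. We know of no earlier study of the dependence on $k$ in \eqref{est.main} or \eqref{est.JN}.

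Several tools are borrowed. Lemma \ref{lem.path} is the usual stopping argument for BMO processes, as in \cite{Stroock,Le}, and the final integration is the good-$\lambda$ method \cite{Burk}. The robust centre is an $M$-estimator in the sense of Huber \cite{Huber}. The orthogonality in Lemma \ref{lem.bessel}, and the idea of leaving out one coordinate, are familiar from the work of Efron and Stein \cite{ES}. Estimate \eqref{hazard} is a discrete form of a standard fact on dual projections of random times, cf.\ \cite{Azema}. Lemma \ref{lem.sol} adapts the Solyanik estimate of Hagelstein and Parissis \cite{HP} for the strong maximal operator. The main new step is Proposition \ref{prop.remove}.

\section{Proofs of main results}\label{sec:proofs}
Throughout this section \eqref{commute} holds. Put $V_t=d(X_0,X_t)$ and $Y=V_\tau$. The triangle inequality gives
\begin{equation}\label{basic}
 \E_t|Y-V_s|\le\phi_t\quad\text{and}\quad|V_t-V_s|\le2\phi_t\qquad(s\in\cN_t).
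\end{equation}
In particular $X^*\le2knX^\sharp$. For $1\le i\le k$ and $0\le r\le n$ let $\cG^i_r=\cF_{\tau-(n-r)e_i}$. This is the one-parameter filtration in which all coordinates but the $i$-th are fully revealed. We write $\E[\,\cdot\,;A]$ for $\E[\,\cdot\,\1_A]$.

A \emph{path} is a deterministic sequence $t(0),\dots,t(L)$ in $\T$ whose increments belong to $\{e_1,\dots,e_k\}$. Along a path we write $V(j)=V_{t(j)}$, and likewise for other processes. If $S$ is a stopping time of $(\cF_{t(j)})$, with values in $\{0,\dots,L,\infty\}$, then $\E^S$ and $\PP^S$ denote conditioning at $S$.

\begin{lemma}\label{lem.path}
Fix a path and a stopping time $S$, and let $H=\{\phi(j)\le1\text{ for all }0\le j\le L\}$. On $\{S<\infty\}$ we have
\[
 \PP^S\big(|V(L)-V(S)|>5l,\ H\big)\le2^{-l}\quad(l=0,1,\dots),
 \qquad \E^S\big[|V(L)-V(S)|^2;H\big]\le150.
\]
\end{lemma}
\begin{proof}
Let $S_0=S$ if $S<\infty$ and $\phi(S)\le1$, and $S_0=\infty$ otherwise. Let $S_{l+1}$ be the first $j>S_l$ with $|V(j)-V(S_l)|>3$ and $\phi(j)\le1$, or $\infty$ if there is none. By \eqref{basic},
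\[
 \E^{S_l}|Y-V(S_l)|\le1\ \text{ on }\{S_l<\infty\},\qquad
 \E^{S_{l+1}}|Y-V(S_l)|\ge2\ \text{ on }\{S_{l+1}<\infty\}.
\]
Hence $\PP^S(S_l<\infty)\le2^{-l}$. On $H$ the jumps of $V$ along the path are at most $2$. So $V$ moves by at most $5$ between consecutive finite times $S_l$, and by at most $3$ after the last of them. Therefore, on $H$, the inequality $|V(L)-V(S)|>5l$ forces $S_l<\infty$. This proves the first estimate. The second follows since $25\sum_{l\ge0}(2l+1)2^{-l}=150$.
\end{proof}

Let $\psi(x)=x/(1+|x|)$ and $g_t(w)=\E_t\psi(Y-w)$, computed from a regular conditional law of $Y$. The function $g_t$ is continuously differentiable and decreases strictly from $1$ to $-1$. Its unique zero $W_t$ is $\cF_t$-measurable, and $W_\tau=Y$.

\begin{lemma}\label{lem.centre}
Let $c_0=1/200$. On $\{\phi_t\le1\}$ we have $|W_t-V_t|\le5$ and
\[
 |g_t(w)|\ge c_0\min\{1,|w-W_t|\}\quad\text{for all }w\in\R.
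\]
\end{lemma}
\begin{proof}
On this event $\PP_t(|Y-V_t|\le4)\ge3/4$. Hence $g_t(V_t+5)\le\frac34\psi(-1)+\frac14<0$, and symmetrically $g_t(V_t-5)>0$. This gives the first claim. If $|w-W_t|\le1$, then $\PP_t(|Y-w|\le10)\ge3/4$, so $-g_t'(w)\ge\frac34\cdot11^{-2}\ge c_0$. The second claim follows by monotonicity.
\end{proof}

For $t\in\T$ let $t^{[i]}$ be $t$ with its $i$-th coordinate replaced by $n$. Let $H_{t,i}$ be the event that $\phi\le1$ at every point of the segment from $t$ to $t^{[i]}$, and put
\[
 D_{t,i}=|W_{t^{[i]}}-W_t|\,\1_{H_{t,i}},\qquad v_{t,i}=\E_tD_{t,i}^2.
\]
The variable $D_{t,i}$ is $\cF_{t^{[i]}}$-measurable. Thus \eqref{commute} yields
\begin{equation}\label{condvar}
 \E(D_{t,i}^2\mid\cG^i_{t_i})=v_{t,i}.
\end{equation}

\begin{lemma}\label{lem.bessel}
With $B=6000$, we have $\sum_{i=1}^kv_{t,i}\le B^2$ a.s.\ for every $t\in\T$.
\end{lemma}
\begin{proof}
Put $\Psi=\psi(Y-W_t)$ and $\xi_i=\E_{t^{[i]}}\Psi$. For $i\ne i'$ we have $t^{[i]}\wedge t^{[i']}=t$, so $\E_{t^{[i]}}\xi_{i'}=\E_t\Psi=0$ and $\E_t\xi_i\xi_{i'}=0$. Also $\E_t\Psi\xi_i=\E_t\xi_i^2$. Expanding $\E_t(\Psi-\sum_i\xi_i)^2\ge0$ gives
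\begin{equation}\label{bessel}
 \sum_i\E_t\xi_i^2\le\E_t\Psi^2\le1.
\end{equation}

Fix $i$ and consider the path $t(j)=t+je_i$, $0\le j\le L=n-t_i$. The process $M(j)=\E_{t(j)}\Psi=g_{t(j)}(W_t)$ is a martingale with $M(0)=0$ and $M(L)=\xi_i$. Let $S$ be the first $j$ with $|M(j)|\ge c_0$. Then $S\ge1$, and $\PP_t(S<\infty)\le c_0^{-2}\E_t\xi_i^2$ by Doob's inequality. By Lemma \ref{lem.centre},
\[
 |W(j)-W_t|\le|M(j)|/c_0<1\quad\text{on }H_{t,i}\cap\{j<S\}.
\]
In particular $D_{t,i}\le|\xi_i|/c_0$ on $\{S=\infty\}$. On $H_{t,i}\cap\{S<\infty\}$ we pass from $W_t$ through $W(S-1)$, $V(S-1)$, $V(S)$ and $V(L)$ to $W(L)$, and find
\[
 D_{t,i}\le1+5+2+|V(L)-V(S)|+5.
\]
Lemma \ref{lem.path} now gives
\[
 v_{t,i}\le c_0^{-2}\E_t\xi_i^2+2(13^2+150)\,\PP_t(S<\infty)\le639\,c_0^{-2}\,\E_t\xi_i^2\le B^2\E_t\xi_i^2.
\]
We sum over $i$ and use \eqref{bessel}.
\end{proof}

For $J\subset[k]=\{1,\dots,k\}$ define
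\[
 \T_J=\{t\in\T:t_i=n\text{ for all }i\notin J\},\qquad Z_J=\max_{t\in\T_J}W_t.
\]
Then $Z_J$ increases with $J$ and $Z_\emptyset=Y$. Let $G=\{X^\sharp\le1\}$. By Lemma \ref{lem.centre},
\begin{equation}\label{ZX}
 |Z_{[k]}-X^*|\le5\quad\text{on }G.
\end{equation}
Given $\theta,\lambda>0$, we use the bounded nondecreasing functions
\[
 U(z)=\exp\big(\theta\min\{(z-\lambda)^+,\lambda\}\big)-1,\qquad \bar U(z)=U(z)+\1_{\{z>\lambda\}}.
\]
The function $U$ is Lipschitz and $U'\le\theta\bar U$ a.e., so that
\begin{equation}\label{Uincr}
 U(z)-U(y)\le\theta\,\bar U(z)(z-y)\qquad(y\le z).
\end{equation}

\begin{proposition}\label{prop.remove}
Put $\gamma=B\theta$ and $\varepsilon_j=\min\{2(\gamma^2/j)^{1/3},\ \gamma\sqrt{n/j}\}$. Every nonempty $J\subset[k]$ contains an index $i$ such that
\[
 \E\big[U(Z_J)-U(Z_{J\setminus\{i\}});G\big]\le\varepsilon_{|J|}\,\E\bar U(Z_J).
\]
\end{proposition}
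\begin{proof}
Write $j=|J|$ and $Z=Z_J$. All ties are broken by one fixed total order on $\T$. Let $T$ be the maximizer of $W_t$ over $\T_J$. By Lemma \ref{lem.bessel}, $\sum_{i\in J}v_{T,i}\le B^2$ a.s. We can therefore fix a deterministic $i\in J$ with
\[
 \E[\bar U(Z)v_{T,i}]\le\frac{B^2}j\,\E\bar U(Z).
\]
For $0\le r\le n$ let $T^r$ be the maximizer of $W_t$ over $\{t\in\T_J:t_i=r\}$. It is $\cG^i_r$-measurable. Let $\sigma$ be the $i$-th coordinate of $T$, and put
\[
 w_r=W_{T^r},\qquad D_r=D_{T^r,i},\qquad v_r=v_{T^r,i},\qquad p_r=\PP(\sigma=r\mid\cG^i_r).
\]
The variables $w_r,v_r,p_r$ are $\cG^i_r$-measurable, and $\E(D_r^2\mid\cG^i_r)=v_r$ by \eqref{condvar}. We have $T=T^\sigma$, $Z=w_\sigma=\max_rw_r$ and $Z_{J\setminus\{i\}}=w_n$. Since $(T^r)^{[i]}\in\T_{J\setminus\{i\}}$ and $G\subset H_{t,i}$ for all $t$,
\begin{equation}\label{drop}
 w_r-w_n\le D_r\quad\text{on }G,\text{ for every }r.
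\end{equation}
The variable $Q=\sum_rp_r\bar U(w_r)D_r^2$ satisfies
\begin{equation}\label{EQ}
 \E Q=\E\sum_rp_r\bar U(w_r)v_r=\E[\bar U(Z)v_{T,i}]\le\frac{B^2}j\,\E\bar U(Z).
\end{equation}
We bound $\Delta=\E[U(Z)-U(w_n);G]$ in two ways.

\smallskip
\emph{A bound depending on $n$.} The conditional Cauchy--Schwarz inequality gives $\E(\1_{\{\sigma=r\}}D_r\mid\cG^i_r)\le\sqrt{p_rv_r}$. By \eqref{Uincr}, \eqref{drop} and \eqref{EQ},
\[
 \Delta\le\theta\,\E\sum_{r<n}\bar U(w_r)\sqrt{p_rv_r}
 \le\theta\Big(\E\sum_{r<n}\bar U(w_r)\Big)^{1/2}(\E Q)^{1/2}
 \le\gamma\sqrt{n/j}\;\E\bar U(Z).
\]

\emph{A bound independent of $n$.} Let $\eta>0$. For $a\in\R$ put
\[
 \Lambda_r(a)=\sum_{r'\le r}p_{r'}\1_{\{w_{r'}>a\}},\qquad\Lambda(a)=\Lambda_n(a).
\]
The event $\{w_r>a,\ \Lambda_r(a)\le\eta\}$ belongs to $\cG^i_r$. Consequently
\begin{equation}\label{hazard}
\begin{aligned}
 \PP(Z>a,\ \Lambda(a)\le\eta)&\le\sum_r\PP(\sigma=r,\ w_r>a,\ \Lambda_r(a)\le\eta)\\
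 &=\E\sum_rp_r\1_{\{w_r>a,\ \Lambda_r(a)\le\eta\}}\le\eta\,\PP(Z>a),
\end{aligned}
\end{equation}
because the last sum is at most $\eta$ and vanishes unless $Z>a$.

Split $U(Z)-U(w_n)=\int_{w_n}^ZU'(a)\,da$ as $I_1+I_2$, where $I_1$ is the integral over the levels with $\Lambda(a)\le\eta$. By Fubini's theorem and \eqref{hazard},
\[
 \E I_1\le\eta\int_\R U'(a)\,\PP(Z>a)\,da=\eta\,\E U(Z)\le\eta\,\E\bar U(Z).
\]
To estimate $I_2$, work on $G$ and take $a\in(w_n,Z)$ with $\Lambda(a)>\eta$. Whenever $w_r>a$, \eqref{drop} gives $D_r\ge a-w_n$. Hence $Q\ge\eta\,\bar U(a)(a-w_n)^2$, and \eqref{Uincr} gives
\[
 U(a)-U(w_n)\le\theta\,\bar U(a)(a-w_n)\le\theta\big(\bar U(Z)Q/\eta\big)^{1/2}.
\]
As $\Lambda$ is nonincreasing, these levels $a$ form a possibly empty interval with left endpoint $w_n$. So the right-hand side bounds $I_2$ on $G$. By the Cauchy--Schwarz inequality and \eqref{EQ},
\[
 \Delta\le\Big(\eta+\frac\gamma{\sqrt{\eta j}}\Big)\E\bar U(Z).
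\]
The choice $\eta=(\gamma^2/j)^{1/3}$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.main}]
Let $m\ge1$ and choose
\[
 K=8m+\min\{k/\sqrt m,\sqrt{kn}\},\qquad\theta=\frac m{BK},\qquad\lambda=11BK.
\]
Then $\gamma=m/K\le1/8$ and $\theta\lambda=11m$. It follows that $\varepsilon_j\le1/2$ for all $j\ge1$, and
\[
 \sum_{j=1}^k\varepsilon_j\le\min\big\{3(\gamma k)^{2/3},\ 2\gamma\sqrt{kn}\big\}\le3m.
\]
Put $u_J=\E[U(Z_J);G]$ and $b=\PP(X^*>\lambda/2)+e^{11m}\PP(G^c)$. Since $\bar U\le e^{11m}$ and $\lambda\ge10$, \eqref{ZX} gives $\E\bar U(Z_J)\le u_J+b$. For the index $i$ of Proposition \ref{prop.remove} we thus have
\[
 u_J+b\le(1-\varepsilon_{|J|})^{-1}(u_{J\setminus\{i\}}+b)\le e^{2\varepsilon_{|J|}}(u_{J\setminus\{i\}}+b).
\]
Removing all $k$ indices in turn, we arrive at
\begin{equation}\label{iterated}
 u_{[k]}\le e^{6m}(u_\emptyset+b).
\end{equation}

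To bound $u_\emptyset=\E[U(Y);G]$, take any path from $0$ to $\tau$ and let $S$ be the first $j$ with $V(j)>\lambda$. If $S=\infty$, then $U(Y)=0$. On $G\cap\{S<\infty\}$ we have $V(S)\le\lambda+2$, and so $U(Y)\le\exp(\theta(2+|Y-V(S)|))$. By Lemma \ref{lem.path}, and since $\theta\le1/100$,
\[
 u_\emptyset\le\PP(S<\infty)\sum_{l\ge0}e^{\theta(7+5l)}2^{-l}\le3\,\PP(X^*>\lambda).
\]
On $G\cap\{X^*>3\lambda\}$ we have $Z_{[k]}\ge2\lambda$ by \eqref{ZX}, hence $U(Z_{[k]})\ge\frac12e^{11m}$. Therefore \eqref{iterated} implies
\[
 \PP(X^*>3\lambda)\le8e^{-5m}\,\PP(X^*>\lambda/2)+3e^{6m}\,\PP(X^\sharp>1).
\]
The number $\lambda$ does not depend on $X$. Applying this estimate with the metric $d/\delta$, we get for every $\delta>0$
\[
 \PP(X^*>3\lambda\delta)\le8e^{-5m}\,\PP(X^*>\lambda\delta/2)+3e^{6m}\,\PP(X^\sharp>\delta).
\]

Let $0<q\le m$ and suppose that $\|X^\sharp\|_q<\infty$, so that $\|X^*\|_q<\infty$ as well. Integration against $q\delta^{q-1}d\delta$ yields
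\[
 \|X^*\|_q^q\le8\cdot6^qe^{-5m}\|X^*\|_q^q+3e^{6m}(3\lambda)^q\|X^\sharp\|_q^q.
\]
Since $8\cdot6^qe^{-5m}\le48e^{-5}<1/2$, we conclude that
\[
 \|X^*\|_q\le33B\,(6e^{6m})^{1/q}K\,\|X^\sharp\|_q.
\]
The case $q=m$ is \eqref{est.main}, and the case $q<m=1$ is \eqref{est.small}. If $X^\sharp\le1$, take $m=x+\min\{k^{2/3},\sqrt{kn}\}$. Then $K\le9m$, so $\|X^*\|_m\le Cm$. Markov's inequality gives $\PP(X^*>eCm)\le e^{-m}\le e^{-x}$, which is \eqref{est.JN}.
\end{proof}

The proof above uses the sharp function at times later than the maximizer, which the normalizer in Theorem \ref{thm.self} does not see. For that theorem we rely on a covering estimate instead.

\begin{lemma}\label{lem.sol}
Let $A_t\in\cF_t$ for $t\in\T$, let $A=\bigcup_tA_t$ and let $\eta>0$. If an event $F$ satisfies $\PP_t(F)\le\eta^k$ on $A_t$ for every $t$, then $\PP(F\cap A)\le k\eta\,\PP(A)$.
\end{lemma}
\begin{proof}
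Put $F_0=F\cap A$ and, for $i=1,\dots,k$ in turn,
\[
 R_{i,r}=\{\PP(F_{i-1}\mid\cG^i_r)\le\eta\}\cap\bigcup_{t:\,t_i=r}A_t,\qquad
 F_i=F_{i-1}\setminus\bigcup_rR_{i,r}.
\]
We have $R_{i,r}\in\cG^i_r$ and $R_{i,r}\subset A$. Decomposing according to the first $r$ for which $R_{i,r}$ occurs gives $\PP(F_{i-1}\setminus F_i)\le\eta\,\PP(A)$. It remains to show that $F_k$ is null.

Fix $t$. By construction,
\[
 \PP(F_{i-1}\cap A_t\mid\cG^i_{t_i})\ge\eta\,\1_{F_i\cap A_t},
\]
with strict inequality on $F_i\cap A_t$. By \eqref{commute}, $\E_t$ is the composition of the conditional expectations given $\cG^1_{t_1},\dots,\cG^k_{t_k}$. Applying them in this order to $\1_{F_0\cap A_t}$, we obtain $\PP_t(F)>\eta^k$ a.s.\ on $F_k\cap A_t$. Hence $F_k\cap A_t$ is null for every $t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.self}]
For $\delta>0$ and $a\ge0$ let
\[
 \Omega_\delta(a)=\bigcup_tA_t,\qquad A_t=\{V_t>a,\ X^\sharp_t\le\delta\}.
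\]
We use Lemma \ref{lem.sol} twice with $\eta=1/(3k)$, so that $\eta^k=1/\beta$. First, $\PP_t(Y\le a-\beta\delta)\le1/\beta$ on $A_t$ by \eqref{basic}. Thus
\begin{equation}\label{self1}
 \PP(\Omega_\delta(a))\le\tfrac32\,\PP\big(\Omega_\delta(a)\cap\{Y>a-\beta\delta\}\big).
\end{equation}
Second, let $A_t'=A_t\cap\{\min_{s\in\cN_t}V_s\le a\}$. If $t$ is minimal among the indices with $\omega\in A_t$, then $\omega\in A'_t$, because $V_0=0$ and $X^\sharp_t$ is nondecreasing. Hence $\bigcup_tA'_t=\Omega_\delta(a)$. By \eqref{basic}, $\PP_t(Y>a+\beta\delta)\le1/\beta$ on $A'_t$, and so
\begin{equation}\label{self2}
 \PP\big(\Omega_\delta(a)\cap\{Y>a+\beta\delta\}\big)\le\tfrac13\,\PP(\Omega_\delta(a)).
\end{equation}
Combining \eqref{self1} at the level $a+2\beta\delta$ with \eqref{self2} gives $\PP(\Omega_\delta(a+2\beta\delta))\le\frac12\PP(\Omega_\delta(a))$. Moreover $\E_0Y=\phi_0$ and $\beta\ge3$, so \eqref{self1} also gives
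\[
 \PP(\Omega_\delta(2\beta\delta))\le\tfrac32\,\PP(Y>\beta\delta,\ \phi_0\le\delta)\le\tfrac12\,\E[\phi_0/\delta;\ \phi_0\le\delta].
\]
Therefore $\PP(\Omega_\delta(2l\beta\delta))\le2^{-l}\,\E[\phi_0/\delta;\ \phi_0\le\delta]$ for every $l\ge1$.

If $V_t>4l\beta X^\sharp_t$, there is $\delta\in\{2^j:j\in\mathbb Z\}$ with $X^\sharp_t\le\delta<V_t/(2l\beta)$, and then $\Omega_\delta(2l\beta\delta)$ occurs. We sum over these $\delta$. Since $\sum_j2^{-j}\phi_0\1_{\{\phi_0\le2^j\}}\le2$, this proves \eqref{est.self}.
\end{proof}

\section{Inequalities for martingales}\label{sec:mart}
When $n=1$, the index set is the lattice of subsets of $[k]$. Theorem \ref{thm.main} then bounds how far a conditional mean can be moved by someone who sees all the data and chooses which part to disclose.

\begin{corollary}\label{cor.subsets}
Let $f$ be a Bochner integrable function of independent random variables $\zeta_1,\dots,\zeta_k$, with values in a separable Banach space with norm $|\cdot|$. For $A\subset[k]$ let $\E_A$ denote conditioning on $(\zeta_i)_{i\in A}$, and put
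\[
 f_A=\E_Af,\qquad f^\sharp=\max_{A\subset[k]}\Big(\E_A|f-f_A|+\max_{i\in[k]}|f_A-f_{A\setminus\{i\}}|\Big).
\]
Then for every $m\in[1,\infty)$,
\[
 \Big\|\max_{A\subset[k]}|f_A-\E f|\Big\|_m\le C(m+\sqrt k)\,\|f^\sharp\|_m.
\]
\end{corollary}
\begin{proof}
By independence, $\E_A\E_{A'}=\E_{A\cap A'}$. The process $X_A=f_A$ satisfies $X^\sharp\le f^\sharp$, so \eqref{est.main} applies with $n=1$.
\end{proof}

A sum of independent signs shows that $\sqrt k$ cannot be improved. If $f^\sharp\le1$, each $f_A-\E f$ has an exponential tail, and a union bound over the $2^k$ subsets would give only the order $k$. The corollary needs no assumption on the Banach space, or on the degree of $f$ in its Hoeffding decomposition.

The bounds which do not involve $n$ pass to infinite filtrations. For $f\in L^1([0,1)^k)$ let $f_R$ be the average of $f$ over a dyadic rectangle $R\subset[0,1)^k$, and put
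\[
 \mathcal Mf(x)=\sup_{R\ni x}|f|_R,\qquad \mathcal M^\sharp f(x)=\sup_{R\ni x}|f-f_R|_R.
\]

\begin{corollary}\label{cor.dyadic}
Let $f\in L^1([0,1)^k)$ have mean zero. For every $m\in[1,\infty)$,
\[
 \|\mathcal Mf\|_m\le C\Big(m+\frac k{\sqrt m}\Big)\|\mathcal M^\sharp f\|_m.
\]
If $\mathcal M^\sharp f\le1$, then $|\{\mathcal Mf>C(x+k^{2/3})\}|\le e^{-x}$ for every $x\ge0$.
\end{corollary}
\begin{proof}
Let $\cF_t$ be generated by the dyadic rectangles with sides $2^{-t_1},\dots,2^{-t_k}$, and let $X_t=\E_tf$ for $t\in\T$. If $s\in\cN_t$, an atom of $\cF_t$ fills at least half of the atom of $\cF_s$ containing it. Hence
\[
 \E_t|X_\tau-X_s|\le\E_t|f-X_s|\le2\E_s|f-X_s|,
\]
and $X^\sharp\le2\mathcal M^\sharp f$. Also $\E_t|f|\le|X_t|+\mathcal M^\sharp f$. We apply Theorem \ref{thm.main} and let $n\to\infty$.
\end{proof}

\section{Lower bounds and a counterexample}\label{sec:examples}
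\begin{proof}[\bf Proof of Proposition \ref{prop.examples}]
(i) Let $\zeta_1,\dots,\zeta_k$ be independent symmetric signs, $\cF_t=\sigma(\zeta_i:t_i\ge1)$ and
\[
 X_t=k^{-1/2}\sum_{i:\,t_i\ge1}\zeta_i.
\]
For $s\in\cN_t$, the variable $\sqrt k(X_\tau-X_s)$ is a sum of at most $k$ signs. At most one of them is $\cF_t$-measurable and the others are independent of $\cF_t$. Thus $\E_t|X_\tau-X_s|^2\le1$ and $X^\sharp\le1$. Choosing $t$ to reveal exactly the signs which are in the majority shows that $X^*\ge\sqrt k/2$.

Next, toss a fair coin $n$ times and let $\cF_t$ be generated by the first $t_1$ tosses. Let $X_t$ be the length of the initial run of heads among these $t_1$ tosses. Then $X^\sharp\le2$. With $l=\min\{\lfloor m\rfloor,n\}$ we have $\|X^*\|_m\ge l2^{-l/m}\ge\min\{m,n\}/4$.

\smallskip
(ii) We have $X^\sharp\le X^*+\max_t\E_tY$, where $Y=d(X_0,X_\tau)\le X^*$. The upper bound follows from Cairoli's inequality, which states that $\|\max_t\E_tY\|_m\le(m/(m-1))^k\|Y\|_m$ for commuting filtrations.

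For the lower bound, take the filtration of signs from (i) and let $F=\{\zeta_1=\dots=\zeta_k=1\}$. Put $X_\tau=\1_F$ and $X_t=0$ for $t\ne\tau$. Then $\|X^*\|_m^m=2^{-k}$, while
\[
 X^\sharp\ge\max_t\PP_t(F)=2^{-|\{i:\,\zeta_i=-1\}|}.
\]
Hence $\|X^\sharp\|_m^m\ge2^{-k}(1+2^{-m})^k$.

\smallskip
(iii) Fix an integer $h\ge1$, let $\Gamma=\{0,\dots,2h\}^2$, and define $\pi$ on $\mathbb Z^2$ by
\[
 \pi(u)=\min\{u_1,u_2,2h-u_1,2h-u_2\}\ \text{ on }\Gamma,\qquad\pi=0\ \text{ elsewhere}.
\]
This function has maximum $h$ and changes by at most $1$ between neighbours. Let $\varepsilon>0$ be small and $N=\lceil\varepsilon^{-2-4h}\rceil$. The sample space is the disjoint union of $\Gamma$ and $\{1,\dots,N\}$. A point $u\in\Gamma$ has mass $\varepsilon^{1+u_1+u_2}$, and the remaining mass is shared equally by $1,\dots,N$. Let $f=\pi$ on $\Gamma$ and $f=0$ on $\{1,\dots,N\}$.

Take $n=(2h+1)N$ and $b_j=(2h+1)(j-1,N-j)$ for $1\le j\le N$. The boxes $b_j+\Gamma$ lie in $\T$, and points of different boxes are incomparable. For $t=b_j+u$ with $u\in\Gamma$, let the atoms of $\cF_t$ be the set
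\[
 \{j\}\cup\{v\in\Gamma:v\ge u\}
\]
and all remaining singletons. For $t$ outside the boxes, let $\cF_t$ be the full $\sigma$-field if $t\ge b_j$ for some $j$, and the trivial one otherwise. This family is increasing, since a point outside the boxes which dominates some $b_j$ is not dominated by any point of a box. Let $X_t=\E_tf$.

Now let $\varepsilon\to0$ with $h$ fixed. In the atom displayed above, the point $u$ carries a fraction $1-o(1)$ of the mass. Also $\E f=o(1)$. Hence, at the sample point $j$,
\[
 \E_t|f-\pi(t-b_j)|=o(1)\quad\text{uniformly in $j$ and }t\in\T.
\]
Thus $X^*\ge h-o(1)$ and $X^\sharp\le1+o(1)$ on $\{1,\dots,N\}$. On $\Gamma$, whose probability tends to $0$, we have $X^\sharp\le h$. So $\liminf_{\varepsilon\to0}\|X^*\|_m/\|X^\sharp\|_m\ge h$, and $h$ was arbitrary.
\end{proof}

\begin{thebibliography}{LPW26}
\bibitem[Az\'e72]{Azema} J.~Az\'ema, \emph{Quelques applications de la th\'eorie g\'en\'erale des processus. I}, Invent. Math. \textbf{18} (1972), 293--336.
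\bibitem[Bur73]{Burk} D.~L. Burkholder, \emph{Distribution function inequalities for martingales}, Ann. Probab. \textbf{1} (1973), 19--42.
\bibitem[Cai70]{Cairoli} R.~Cairoli, \emph{Une in\'egalit\'e pour martingales \`a indices multiples et ses applications}, S\'eminaire de Probabilit\'es IV, Lecture Notes in Math. 124, Springer, 1970, 1--27.
\bibitem[CP21]{CP} J.~Canto and C.~P\'erez, \emph{Extensions of the John--Nirenberg theorem and applications}, Proc. Amer. Math. Soc. \textbf{149} (2021), 1507--1525.
\bibitem[CS96]{CS} M.~Cotlar and C.~Sadosky, \emph{Two distinguished subspaces of product BMO and Nehari--AAK theory for Hankel operators on the torus}, Integral Equations Operator Theory \textbf{26} (1996), 273--304.
\bibitem[CW75]{CW} R.~Cairoli and J.~B. Walsh, \emph{Stochastic integrals in the plane}, Acta Math. \textbf{134} (1975), 111--183.
\bibitem[ES81]{ES} B.~Efron and C.~Stein, \emph{The jackknife estimate of variance}, Ann. Statist. \textbf{9} (1981), 586--596.
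\bibitem[FS72]{FS} C.~Fefferman and E.~M. Stein, \emph{$H^p$ spaces of several variables}, Acta Math. \textbf{129} (1972), 137--193.
\bibitem[Gar73]{Garsia} A.~M. Garsia, \emph{Martingale inequalities: Seminar notes on recent progress}, W.~A. Benjamin, 1973.
\bibitem[HP14]{HP} P.~Hagelstein and I.~Parissis, \emph{Solyanik estimates in harmonic analysis}, in: Special functions, partial differential equations, and harmonic analysis, Springer Proc. Math. Stat. 108, Springer, 2014, 87--103.
\bibitem[Hub64]{Huber} P.~J. Huber, \emph{Robust estimation of a location parameter}, Ann. Math. Statist. \textbf{35} (1964), 73--101.
\bibitem[Kor07]{Kor} A.~Korenovskii, \emph{Mean oscillations and equimeasurable rearrangements of functions}, Lecture Notes of the Unione Matematica Italiana 4, Springer, 2007.
\bibitem[L\^e22]{Le} K.~L\^e, \emph{Maximal inequalities and weighted BMO processes}, arXiv:2211.15550.
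\bibitem[LPW26]{LPW} J.~Li, J.~Pipher and L.~Wu, \emph{Chernoff--Hoeffding inequalities, almost orthogonality and bounded multi-parameter square functions}, arXiv:2611.39239.
\bibitem[Rey25]{Rey} G.~Rey, \emph{Merryfield's inequality for multiparameter martingales}, arXiv:2506.02974.
\bibitem[Str73]{Stroock} D.~W. Stroock, \emph{Applications of Fefferman--Stein type interpolation to probability theory and analysis}, Comm. Pure Appl. Math. \textbf{26} (1973), 477--495.
\end{thebibliography}
\end{document}
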